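# Information Rates and Optimal Decoding in Weakly Tuned Recurrent Neural Populations

Claude

*Autonomous unpublished manuscript*

## Abstract

The Shannon information carried by a spiking network is hard to compute, so it is useful to know when the network can be replaced by a Gaussian channel. Rahnama Rad and Paninski argued that this is possible, over a fixed recording time, for $n\to\infty$ weakly coupled neurons with gain $\epsilon\sim n^{-1/2}$. We prove a non-asymptotic version that is uniform in the population size, the recording time, and the distribution and dimension of the stimulus. We assume smooth nonlinearities and bounded baseline rates. Coupling enters through a susceptibility $\chi$, the worst-case total effect of one extra spike. If the encoding functions are bounded, the mean Fisher information rates are bounded below, and $\epsilon(1+\chi)$ is small, then the information and the optimal causal decoding error equal their Gaussian values up to a factor $1+O(\epsilon(1+\chi))$. For sub-Gaussian encodings we prove an additive bound, which at $\epsilon=n^{-1/2}$ determines the information rate to within $O((1+\chi)/\sqrt n)$. This order is optimal: the equivalence holds when $\chi=o(\sqrt n)$ and can fail when $\chi$ is of order $\sqrt n$.

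## Introduction

Quantitative theories of neural coding need the information that a population transmits per unit time and the error of the best decoder. Both are well understood for Gaussian channels. Spiking networks are harder, because each spike changes the later sensitivity of the cells that receive it.

Analytical work has concentrated on three regimes. At low signal-to-noise ratio (SNR) the information is small and linear decoding is nearly optimal [1]. At high SNR it is governed by the Fisher information [4], with an $O(1/n)$ error for $n$ neurons and a stimulus of fixed dimension [9]. Rahnama Rad and Paninski [14] introduced the intermediate regime, in which each neuron has gain $\epsilon\sim n^{-1/2}$. Leaving regularity conditions aside, they expanded the likelihood and found that a weakly coupled network is as informative as a Gaussian observation determined by its spontaneous activity. They left strong coupling open. Local asymptotic normality has since been proved for mean-field networks, with a finite-dimensional parameter and a fixed recording time [5]. For conditionally independent observations, Krzakala, Xu and Zdeborová [12] proved a quantitative Gaussian equivalence for the mutual information in rank-one matrix estimation.

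These results do not determine the information *rate* of a recurrent network. A rate requires the recording time $T$ to diverge at fixed $n$, and the remainder in the likelihood expansion grows with $T$. Nor can the observations be exchanged for Gaussians independently of one another, since changing one spike changes the law of the later spikes.

Here we bound the error for finite $n$ and $T$. For smooth nonlinearities, bounded baseline rates and sub-Gaussian encodings, it is $O(nT\epsilon^3(1+\chi))$, where $\chi$ is a susceptibility of the network. For bounded encodings and nondegenerate Fisher rates we also obtain a relative bound, which applies at any SNR provided $\epsilon(1+\chi)$ is small. The stimulus need not be Gaussian, stationary, Markov, smooth or finite-dimensional. We then bound $\chi$ in a standard network model and show that the dependence on $\chi$ is sharp.

## Information under weak tuning: the inhomogeneous Poisson case

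We first set up the general model and a comparison lemma, which settles the Poisson case. Time is continuous and runs over $[0,T]$. The stimulus $\theta$ is a random element of any standard Borel space; it may be an entire sample path. Neuron $i$ receives the drive $u_i(t)=\epsilon\ell_{i,t}(\theta)$, where $0<\epsilon\le1$ and the encoding $\ell$ is jointly measurable. Given $\theta$ and the earlier spikes $r_{<t}$ of the whole population, the neuron fires at rate

$$\lambda_i(t)=\mu_i(t)\exp\phi_{i,t}(u_i(t)),\qquad \phi_{i,t}(0)=0. \tag{1}$$

The baseline $\mu_i(t)$ and the $C^2$ function $\phi_{i,t}$ may depend on $r_{<t}$ in any measurable way. In the Poisson case they do not depend on it. The usual model $f(b+u)$ has $\mu=f(b)$ and $\phi(u)=\log f(b+u)-\log f(b)$. We assume throughout that

$$0\le\mu_i(t)\le\Lambda,\qquad |\phi_{i,t}'|,\,|\phi_{i,t}''|\le1,\qquad \mathrm E\exp\big(\ell_{i,t}(\theta)^2/4\big)\le2. \tag{2}$$

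This covers exponential, softplus and logistic $f$, and encodings that are standard normal or bounded by 1. We write $c$ for absolute constants and put $\kappa=n\Lambda\epsilon^2$. In the intermediate regime $\epsilon=n^{-1/2}$ we have $\kappa=\Lambda$.

Let $P_\theta$ be the law of the spikes given $\theta$, and let $P_0$ be the spontaneous law, with $u\equiv0$. The Fisher rate of neuron $i$ and its spontaneous mean are

$$F_i(t)=\mu_i(t)g_i(t)^2,\qquad \bar F_i(t)=\mathrm E_0F_i(t),\qquad\text{where } g_i(t)=\phi_{i,t}'(0).$$

We compare $r$ with the Gaussian observation

$$dY_i(t)=\bar F_i(t)^{1/2}u_i(t)\,dt+dB_i(t), \tag{3}$$

where the Brownian motions $B_i$ are independent of each other and of $(\theta,r)$. For linear filters $u_i(t)=k_{i,t}^\top\theta$, the process $Y$ has a sufficient statistic with law $\mathcal N(\bar J\theta,\bar J)$, where $\bar J=\sum_i\int\bar F_i\,k_{i,t}k_{i,t}^\top dt$. This is the limit proposed in [14]. The optimal causal decoding error is

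$$\mathcal E_r=\frac12\int_0^T\sum_i\bar F_i(t)\,\mathrm E\operatorname{Var}\big(u_i(t)\mid r_{<t}\big)\,dt,$$

and $\mathcal E_Y$ is defined in the same way from the past of $Y$.

Call $S$ a *side variable* if it is independent of $r$ given $\theta$. Write $\operatorname{Ent}(y)=\mathrm E(y\log y)-\mathrm Ey\log\mathrm Ey$, and let $Y_{[s,t]}$ denote the increments of $Y$ on $[s,t]$. We use the information formula for point processes with feedback [13, Ch. 19] and Duncan's theorem [6]:

$$I(\theta:r_{[s,t)}\mid r_{<s},S)=\int_s^t\sum_i\mathrm E\operatorname{Ent}\big(\lambda_i(t')\mid r_{<t'},S\big)\,dt', \tag{4}$$

$$I(\theta:Y_{[s,t]}\mid G)=\frac12\int_s^t\sum_i\bar F_i(t')\,\mathrm E\operatorname{Var}\big(u_i(t')\mid Y_{[s,t']},G\big)\,dt'. \tag{5}$$

Here $G$ is any variable independent of $Y_{[s,t]}$ given $\theta$. The formulas require integrability of $\lambda\log\lambda$ and $u^2$, which follows from (2). In particular, $\mathcal E_Y=I(\theta:Y)$.

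By the point-process likelihood formula, relative entropy from $P_\theta$ to $P_0$ accrues at rate $\sum_i\mu_i(\phi e^\phi-e^\phi+1)\le\frac12\Lambda\sum_iu_i^2e^{|u_i|}$. Mutual information is at most the mean divergence to any reference law that is free of $\theta$. Hence

$$I(\theta:r_{[s,t)}\mid r_{<s},S)\le\mathrm E\,\mathrm{KL}\big(P_\theta(r_{[s,t)}\mid r_{<s})\,\big\|\,P_0(r_{[s,t)}\mid r_{<s})\big)\le c\kappa(t-s). \tag{6}$$

A Taylor expansion, given in the appendix, shows that conditionally on $(r_{<t},S)$,

$$\Big|\operatorname{Ent}(\lambda_i)-\tfrac12F_i\operatorname{Var}(u_i)\Big|\le
\begin{cases}3\Lambda\,\mathrm E\big(|u_i|^3e^{3|u_i|}\big)&\text{always},\\[2pt] c\Lambda\epsilon\operatorname{Var}(u_i)&\text{if }|\ell|\le1.\end{cases} \tag{7}$$

Formulas (4) and (5) now look alike, but they involve different posteriors, which we have no means of comparing over a long recording. We therefore give the observer the past of the spikes and the future of $Y$. Hybrids of this kind go back to the comparison of memoryless channels [11]. The order matters here: no spike is ever separated from the history that generated it. Define

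$$M(t,S)=\sum_i\mathrm E\Big[\operatorname{Ent}\big(\lambda_i(t)\mid r_{<t},S\big)-\tfrac12\bar F_i(t)\operatorname{Var}\big(u_i(t)\mid r_{<t},S\big)\Big].$$

**Lemma 1.** *Suppose $|M(t,S)|\le m(t)$ for all $t$ and all side variables $S$. Then $|I(\theta:r)-I(\theta:Y)|$ and $|\mathcal E_r-I(\theta:r)|$ are each at most $\int_0^Tm$. For every stimulus feature $U=U(\theta)$, we have $|I(U:r)-I(U:Y)|\le2\int_0^Tm$.*

*Proof.* The bound on $\mathcal E_r$ is (4) with trivial $S$. For the other bounds, divide $[0,T]$ into bins $[t_k,t_{k+1})$ of width $\eta$ and set

$$H_k=I(\theta:r_{<t_k},Y_{[t_k,T]}\mid U),\qquad S_k=(U,Y_{[t_{k+1},T]}),\qquad G_k=(r_{<t_k},S_k).$$

The sequence $H_k$ runs from $I(\theta:Y\mid U)$ to $I(\theta:r\mid U)$. By the chain rule,

$$H_{k+1}-H_k=I(\theta:r_{[t_k,t_{k+1})}\mid G_k)-I(\theta:Y_{[t_k,t_{k+1}]}\mid G_k).$$

For $t$ in bin $k$, let $p$ be the posterior given $(G_k,r_{<t})$ and $p'$ the posterior given $(G_k,Y_{[t_k,t]})$. By (4) and (5),

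$$H_{k+1}-H_k=\int_{t_k}^{t_{k+1}}\Big[M(t,S_k)+\tfrac12\sum_i\bar F_i\,\mathrm E\big(\operatorname{Var}_pu_i-\operatorname{Var}_{p'}u_i\big)\Big]dt.$$

By (5) and (6), either observation adds at most $c\kappa\eta$ of information to $G_k$. Pinsker's inequality therefore gives $\mathrm E\|p-p'\|_1\le c(\kappa\eta)^{1/2}$. Writing a variance as half the mean squared difference of two independent copies, and applying Cauchy–Schwarz,

$$|\operatorname{Var}_pu-\operatorname{Var}_{p'}u|\le c\,\|p-p'\|_1^{1/2}\big(\mathrm E_pu^4+\mathrm E_{p'}u^4\big)^{1/2}.$$

The right side has mean at most $c\epsilon^2(\kappa\eta)^{1/4}$. Summing over bins,

$$|I(\theta:r\mid U)-I(\theta:Y\mid U)|\le\int_0^Tm+c\kappa T(\kappa\eta)^{1/4}.$$

Let $\eta\to0$. Taking $U$ constant gives the first claim. The last follows from $I(U:r)=I(\theta:r)-I(\theta:r\mid U)$ and the same identity for $Y$. ∎

For Poisson neurons $F_i=\bar F_i$, so (7) gives $|M|\le c\kappa\epsilon$. The two informations then differ by at most $c\Lambda nT\epsilon^3$. This is the point-process counterpart of the universality theorem in [12].

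## Information under weak tuning: history dependence and coupling

In a recurrent network, $M(t,S)$ contains the further term $\frac12A(t,S)$, where

$$A(t,S)=\sum_i\mathrm E\Big[\big(F_i(t)-\bar F_i(t)\big)\operatorname{Var}\big(u_i(t)\mid r_{<t},S\big)\Big].$$

The fluctuation $F_i-\bar F_i$ need not be small: a refractory neuron has $F_i=0$. It is also a function of the same spikes as the posterior variance. We must show that the two factors are nearly uncorrelated, whatever the stimulus distribution.

For $s<t$, define the response to one extra spike by

$$D_{ij}(t,s)=\mathrm E_0\big[F_i(t)\mid r_{<s},\ j\text{ spikes at }s\big]-\mathrm E_0\big[F_i(t)\mid r_{<s},\text{ no spike at }s\big],$$

with $D_{ij}=0$ if $\mu_j(s)=0$. These are the jump sizes of the bounded martingale $s\mapsto\mathrm E_0[F_i(t)\mid r_{\le s}]$. The martingale representation theorem [2, Ch. III] thus gives

$$F_i(t)-\bar F_i(t)=\sum_j\int_{[0,t)}D_{ij}(t,s)\big(dr_j(s)-\mu_j(s)\,ds\big). \tag{8}$$

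By absolute continuity, (8) also holds almost surely in the driven network.

For a matrix, let $\|\cdot\|$ be the largest absolute row or column sum. Let $\rho(\tau)$ be the supremum of $\|D(t,s)\|$ over all lags $t-s\ge\tau$ and all possible histories. This function is bounded and nonincreasing. The *susceptibility* is

$$\chi=\int_0^T\rho(\tau)\,d\tau.$$

It depends only on the undriven network and vanishes for Poisson neurons. We define $\rho_*$ and $\chi_*\ge\chi$ in the same way, but also allow $\mathrm E_\vartheta$ in place of $\mathrm E_0$, for every stimulus value $\vartheta$.

**Theorem 2.** *Under (1) and (2), the following hold with an absolute constant $c$, for all $n$, all $T$, and all stimulus distributions and encodings.*

*(a) For every feature $U=U(\theta)$,*

$$|I(U:r)-I(U:Y)|+|\mathcal E_r-\mathcal E_Y|\le c\,\Lambda nT\epsilon^3(1+\chi).$$

*(b) Suppose that $|\ell|\le1$, that $\bar F_i(t)\ge\nu\Lambda>0$ for all $i,t$, and that $\delta:=\epsilon(1+\chi_*)/\nu\le1/c$. Then*

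$$|I(\theta:r)-I(\theta:Y)|\le c\,\delta\,I(\theta:Y),\qquad|\mathcal E_r-\mathcal E_Y|\le c\,\delta\,\mathcal E_Y.$$

*(c) Fix $T$ and $\Lambda$, let $\epsilon=n^{-1/2}$, and put $\omega_n(t)^2=n^{-2}\sum_{i,j}|\operatorname{cov}_0(F_i(t),F_j(t))|$. If $\int_0^T\omega_n\to0$, then the left side in (a) tends to zero, uniformly over stimulus distributions, encodings and features. No bound on $\chi$ is needed.*

Part (c) is the fixed-time equivalence of [14], with an explicit weak-correlation condition. Part (a) permits the limit $T\to\infty$ at fixed $n$. Part (b) remains informative when the information is far smaller than $\kappa T$, as it is at high SNR.

*Proof.* We express the posterior variance through a second sample from the posterior, and show that the two samples say little about the recent spikes. The entropy inequality then lets us treat the samples as fixed. That last device is standard in hydrodynamic limits [8] and adaptive data analysis [15].

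*Step 1: a second sample.* Fix $t$ and $S$. Draw $\theta'$ from the posterior given $(r_{<t},S)$, conditionally independently of $\theta$. Put $q_i=\frac12(\ell_{i,t}(\theta)-\ell_{i,t}(\theta'))^2$. Since $F_i(t)$ is a function of $r_{<t}$,

$$A(t,S)=\epsilon^2\,\mathrm E\sum_iq_i\big(F_i(t)-\bar F_i(t)\big). \tag{9}$$

Both $\theta$ and $\theta'$ have the prior as their marginal. So (2) and Cauchy–Schwarz give $\mathrm Ee^{q_i/8}\le2$.

*Step 2: the cost of conditioning on both samples.* For $0\le\tau\le t$, let $R=r_{[t-\tau,t)}$ and $G=(r_{<t-\tau},S)$. Then

$$I(\theta':R\mid\theta,G)\le I(\theta':R,\theta\mid G)=I(\theta':R\mid G)=I(\theta:R\mid G). \tag{10}$$

The first equality holds because $\theta'$ and $\theta$ are independent given $(R,G)$. The second holds because $(\theta',R,G)$ and $(\theta,R,G)$ have the same law. The chain rule for relative entropy, together with (6), now gives

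$$\mathrm E\,\mathrm{KL}\big(P(R\mid\theta,\theta',G)\,\big\|\,P_0(R\mid r_{<t-\tau})\big)\le I(\theta':R\mid\theta,G)+c\kappa\tau\le c\kappa\tau. \tag{11}$$

This cost depends on the window length $\tau$ and not on the elapsed time $t$.

*Step 3: one window.* With the convention $0/0=0$, put

$$d_j(s)=\frac{\sum_iq_iD_{ij}(t,s)}{\rho(t-s)},\qquad X_\tau=\sum_j\int_{[t-\tau,t)}d_j(s)\big(dr_j(s)-\mu_j(s)\,ds\big).$$

Let $\beta=\epsilon/8$ and $\Psi(y)=2(\cosh y-1)$. The function $\Psi$ is even and convex, vanishes at zero, and satisfies $\Psi(\epsilon y)\le\epsilon^2\Psi(y)$. The matrix $D/\rho$ has absolute row and column sums at most 1. By Jensen's inequality, for every history,

$$\sum_j\Psi(\beta d_j(s))\le\sum_i\Psi(\beta q_i)\le Q:=\epsilon^2\sum_i\Psi(q_i/8),\qquad\mathrm EQ\le n\epsilon^2.$$

Freeze $(\theta,\theta',G)$ and generate $R$ from $P_0(\cdot\mid r_{<t-\tau})$. The exponential supermartingale for point processes shows that

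$$\exp\Big(\pm\beta X_\tau-\sum_j\int_{t-\tau}^t\mu_j\big(e^{\pm\beta d_j}-1\mp\beta d_j\big)\,ds\Big)$$

has mean at most 1. Since $e^y-1-y\le\Psi(y)$, it follows that $\log\mathrm E_0e^{\pm\beta X_\tau}\le\Lambda\tau Q$. Apply the entropy inequality $\mathrm E_PZ\le\mathrm{KL}(P\|P')+\log\mathrm E_{P'}e^Z$ conditionally on $(\theta,\theta',G)$, and average. By (11),

$$\beta\,|\mathrm EX_\tau|\le c\kappa\tau+\Lambda\tau\,\mathrm EQ\le c\kappa\tau. \tag{12}$$

*Step 4: all windows.* For $a>0$, let $\tau(a)$ be the length of the interval $\{\tau\in(0,t]:\rho(\tau)>a\}$. Substituting $\rho=\int_0^\infty1_{\rho>a}\,da$ into (8) gives, almost surely,

$$\sum_iq_i\big(F_i(t)-\bar F_i(t)\big)=\int_0^\infty X_{\tau(a)}\,da,\qquad\text{with}\quad\int_0^\infty\tau(a)\,da=\int_0^t\rho\le\chi.$$

Fubini's theorem applies because $\rho$ is bounded and the $q_i$ and the spike counts are square integrable. By (9) and (12), $|A(t,S)|\le c\kappa\epsilon\chi$. Adding the error in (7) gives $|M(t,S)|\le c\kappa\epsilon(1+\chi)$. Lemma 1 and $\mathcal E_Y=I(\theta:Y)$ prove (a).

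*Step 5: relative error.* Assume the conditions of (b), and put

$$v(t)=\Lambda\sum_i\mathrm E\operatorname{Var}(u_i(t)\mid r_{<t}),\qquad\text{so that}\quad\int_0^Tv\le2\mathcal E_r/\nu.$$

Conditioning reduces mean variance, so $\Lambda\epsilon^2\sum_i\mathrm Eq_i\le v(t)$. In (9), split $F_i-\bar F_i$ into $\mathrm E_\theta F_i-\bar F_i$ and $F_i-\mathrm E_\theta F_i$.

For the first part, take $\mathrm E_\theta$ in (8) and use $|\lambda_j-\mu_j|\le2\Lambda\epsilon$. This gives $|\mathrm E_\theta F_i-\bar F_i|\le2\Lambda\epsilon\chi$, so the first part contributes at most $2\epsilon\chi\,v(t)$.

For the second part, repeat Steps 3 and 4 with reference law $P_\theta$. Representation (8) holds for $F_i-\mathrm E_\theta F_i$, with responses bounded by $\rho_*$ and with $\lambda_j\le3\Lambda$ in place of $\mu_j$. The divergence in (11) becomes exactly $I(\theta':R\mid\theta,G)$. By (10), (4) and (7), this is at most $c\int_{t-\tau}^tv$. Also $q_i\le2$, so $\Psi(q_i/8)\le q_i$ and $\Lambda\,\mathrm EQ\le v(t)$. Thus (12) becomes

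$$\beta\,|\mathrm EX_\tau|\le c\int_{t-\tau}^tv(s)\,ds+3\tau v(t).$$

Integrating over $a$, and adding the first part and the second bound in (7), we obtain

$$|M(t,S)|\le m(t):=c\epsilon\Big[(1+\chi_*)\,v(t)+\int_0^t\rho_*(t-s)\,v(s)\,ds\Big].$$

Hence $\int_0^Tm\le c\delta\,\mathcal E_r$. By Lemma 1, both $|I(\theta:r)-I(\theta:Y)|$ and $|\mathcal E_r-\mathcal E_Y|$ are at most $c\delta\,\mathcal E_r$. For small $\delta$ this forces $\mathcal E_r\le2\mathcal E_Y=2I(\theta:Y)$, which proves (b).

*Step 6: fixed recording time.* For $L>0$, let $Z=n^{-1}\big|\sum_i\min(q_i,L)(F_i(t)-\bar F_i(t))\big|$. Then $|A(t,S)|\le\mathrm EZ+c\Lambda/L$. With $q$ frozen, we have $Z\le L\Lambda$ and $\mathrm E_0Z\le L\omega_n(t)$. For $b>0$, use $e^{bZ}\le1+bZe^{bL\Lambda}$ in the entropy inequality, together with (11) at $\tau=t$. This gives

$$|M(t,S)|\le c\Lambda\big(n^{-1/2}+T/b+1/L\big)+Le^{bL\Lambda}\omega_n(t).$$

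Apply Lemma 1, let $n\to\infty$, and then let $b,L\to\infty$. ∎

**Example: Refractory neurons with synaptic coupling**

Consider the type of network simulated in [14]:

$$\lambda_i(t)=\sigma_i(t)\,f\big(V_i(t)+u_i(t)\big),\qquad V_i(t)=b_i(t)+\sum_jW_{ij}\int_{[0,t)}e^{-(t-s)/\tau_{\rm syn}}\,dr_j(s).$$

Here $\sigma_i(t)$ is 0 if neuron $i$ fired in $[t-\tau_{\rm ref},t)$ and is 1 otherwise. Assume that $|(\log f)'|$ and $|(\log f)''|$ are at most 1, and that $f\le\Lambda$ on an interval containing all possible values of the $V_i$. If $\tau_{\rm ref}>0$ and $b$ and $\|W\|$ are bounded, such a $\Lambda$ exists even for $f=\exp$. Put $\gamma=\Lambda\tau_{\rm syn}e^{\Lambda\tau_{\rm ref}}\|W\|$.

**Proposition 3.** *If $\gamma<1$, then $\chi\le C/(1-\gamma)$ for all $n$ and $T$, where $C$ depends only on $\Lambda,\tau_{\rm ref},\tau_{\rm syn}$. For any $\gamma$, $\chi$ is bounded in terms of these parameters, $\gamma$ and $T$ alone. The same bounds hold for $\chi_*$ if the interval also contains all values of $V_i+u_i$.*

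The proof is in the appendix. The proposition allows sparse networks with synapses of order one. It also allows networks that approach the boundary $\gamma=1$: at $\epsilon=n^{-1/2}$, the error in the information rate vanishes whenever $1-\gamma\gg n^{-1/2}$.

For instance, let $\epsilon=n^{-1/2}$, and let $\ell_{i,t}=\theta_t$ be the Ornstein–Uhlenbeck process with covariance $e^{-|t-s|}$. Suppose that $\gamma<1$ and that $n^{-1}\sum_i\bar F_i(t)\to j$ as $t\to\infty$. The Kalman filtering error for (3) tends to the positive root $P$ of $2-2P-jP^2=0$, and the Gaussian information rate is $jP/2$. So every limit point of $I(\theta:r)/T$ as $T\to\infty$ equals

$$\frac{\sqrt{1+2j}-1}{2}+O\Big(\frac1{(1-\gamma)\sqrt n}\Big).$$

This justifies the exchange of limits behind the Riccati formula of [14].

**Example: Strong coupling and the loss of equivalence**

The error in Theorem 2 cannot be removed by a better choice of $\bar J$.

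**Proposition 4.** *Let $n$ be even, $\epsilon=n^{-1/2}$, $T\ge2$ and $0\le w\le\sqrt n/8$. There is a network with $\ell_{i,t}=\theta_t\in[-1,1]$, $\Lambda=3$, $\nu=1/3$ and $\chi_*\le w$, and there are two stimulus distributions, translates of one another, for which*

$$I_+(\theta:r)-I_-(\theta:r)\ge\frac{T(1+w)}{256\sqrt n}.$$

In the construction, given in the appendix, half of the population sets the gain of the other half. Every linear Gaussian channel transmits the same information under the two distributions, so it errs by at least half this amount on one of them. Since $I(\theta:Y)\le cT$ here, the orders in both (a) and (b) are attained. At $w=\sqrt n/8$ the error per unit time does not vanish.

**Example: Linearly filtered Gaussian stimuli**

For Gaussian stimuli, the decoder and the determinant formula of [14] survive even this loss of equivalence, provided $\bar J$ is replaced by its history-dependent version. Take $\theta\sim\mathcal N(0,\mathrm{Id})$ in $\mathbb R^d$ and $u_i(t)=k_{i,t}^\top\theta$ with $|k_{i,t}|\le\epsilon$. A general prior covariance can be absorbed into the filters. Define

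$$\Delta=\sum_i\int g_ik_{i,t}\,(dr_i-\mu_i\,dt),\qquad J=\sum_i\int F_i\,k_{i,t}k_{i,t}^\top\,dt,\qquad\hat\theta=(\mathrm{Id}+J)^{-1}\Delta.$$

**Proposition 5.** *For such stimuli, in every dimension $d$ and for every network satisfying (1) and (2),*

$$\mathrm E\big|\hat\theta-\mathrm E(\theta\mid r)\big|^2\le c\kappa T\epsilon^2,\qquad\Big|I(\theta:r)-\tfrac12\mathrm E\log\det(\mathrm{Id}+J)\Big|\le c\kappa T\epsilon.$$

The expectations are over the driven network, and the proof is in the appendix. In the intermediate regime, the excess squared error of $\hat\theta$ is therefore $O(1/n)$ per unit time, whatever the coupling.

Two further consequences follow from Theorem 2. First, independent Poisson neurons with rates $\bar F_i(t)e^{u_i(t)}$ have the same Gaussian counterpart (3) as the network. Applying part (a) twice shows that in the intermediate regime this single Poisson population matches the network's information rate about every feature, to within $O((1+\chi)/\sqrt n)$. Second, the bounds survive maximization over any family of stimulus distributions or encodings that satisfies the hypotheses. They therefore apply to capacity and efficient-coding problems.

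Several problems are not settled here. Outside the linear Gaussian case, we compare causal decoding errors but not smoothing errors. The susceptibility is a worst case over histories and ignores cancellation between excitation and inhibition, so it may be pessimistic for balanced networks. Finally, we assume that every neuron in the network is recorded.

## Appendix

**Proof of (7)**

Given $r_{<t}$, both $\mu$ and $\phi$ are fixed. Thus $\operatorname{Ent}(\lambda)=\mu\operatorname{Ent}(y)$ with $y=e^{\phi(u)}$. By (2),

$$|y-1|\le|u|e^{|u|},\qquad|y-1-gu|\le u^2e^{|u|}. \tag{13}$$

Let $\psi(y)=y\log y-y+1$ and $m_3=\mathrm E(|u|^3e^{3|u|})$. We have $\operatorname{Ent}(y)=\mathrm E\psi(y)-\psi(\mathrm Ey)$, and $|\psi(y)-\frac12(y-1)^2|\le\frac12|y-1|^3$ for all $y\ge0$. Hence $|\operatorname{Ent}(y)-\frac12\operatorname{Var}y|\le m_3$. Hölder's inequality with exponents $3/2$ and $3$ gives

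$$|\operatorname{Var}y-g^2\operatorname{Var}u|=|\operatorname{cov}(y-1-gu,\ y-1+gu)|\le4m_3,$$

which proves the first bound.

If $|u|\le\epsilon$, then $\psi''(y)=1/y\in[e^{-\epsilon},e^\epsilon]$, so $\operatorname{Ent}(y)=\frac12(1+O(\epsilon))\operatorname{Var}y$. Also $y(u)-y(u')=(g+O(\epsilon))(u-u')$, so $\operatorname{Var}y=(g^2+O(\epsilon))\operatorname{Var}u$. This proves the second bound. ∎

**Proof of Proposition 3**

We use the thinning coupling of [3]. Start two copies of the network from the same history, and give one of them an extra spike of neuron $j$ at lag zero. In both copies, neuron $i$ uses the same rate-$\Lambda$ Poisson process of candidate spikes, with marks uniform on $[0,\Lambda]$. A candidate is accepted if its mark is below $\sigma_if(V_i)$. At lag $\tau$, define

$$z_{ij}(\tau)=\Lambda\,\mathrm E|V_i-V_i'|,\qquad p_{ij}(\tau)=P(\sigma_i\ne\sigma_i').$$

On the relevant interval, $f$ is $\Lambda$-Lipschitz, while $f'^2/f$ is at most $\Lambda$ and is $3\Lambda$-Lipschitz. Hence $|D_{ij}|\le\Lambda p_{ij}+3z_{ij}$.

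Call the inserted spike a *seed*, and likewise any candidate whose mark lies between $f(V_i)$ and $f(V_i')$. Seeds of the second kind occur at mean rate at most $z_{ij}$. A spike present in only one copy is either a seed or occurs while $\sigma_i\ne\sigma_i'$. Tracing backwards, $\sigma_i\ne\sigma_i'$ therefore requires an earlier seed of neuron $i$ that has not yet been followed by a candidate-free interval longer than $\tau_{\rm ref}$.

Let $\pi(\tau)$ be the probability that the wait for such an interval lasts at least $\tau$. This function decays exponentially. Conditioning on the first candidate gives $\int\pi=(e^{\Lambda\tau_{\rm ref}}-1)/\Lambda$. Candidates after a seed are independent of everything up to that seed. So, with $h(\tau)=e^{-\tau/\tau_{\rm syn}}$ and $\delta_0$ the unit mass at zero, a union bound gives the entrywise inequalities

$$p\le\pi*(\delta_0\mathrm{Id}+z),\qquad z\le\Lambda|W|\,h*(\delta_0\mathrm{Id}+z+\Lambda p).$$

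Put $K=\Lambda\|W\|\,h*(\delta_0+\Lambda\pi)$, so that $\int K=\gamma$. Then $\|z\|\le K+K*\|z\|$. Since $z$ is locally bounded, iteration gives $\|z\|\le H:=\sum_{m\ge1}K^{*m}$. Consequently

$$\|D\|\le\Lambda\pi+\Lambda\pi*H+3H.$$

There are constants $C,\alpha_0>0$, depending only on $\Lambda,\tau_{\rm ref},\tau_{\rm syn}$, such that $\pi\le Ce^{-2\alpha_0\tau}$ and $K\le C\gamma e^{-2\alpha_0\tau}$. In particular $H\le C\gamma e^{C\gamma\tau}$, which proves the fixed-time claim.

If $\gamma<1$, choose $\alpha\le\alpha_0$ equal to a small constant times $1-\gamma$, so that $K_\alpha=e^{\alpha\tau}K$ has integral at most 1. Since $K_\alpha\le Ce^{-\alpha_0\tau}$, the renewal measure $\sum_{m\ge0}K_\alpha^{*m}$ gives mass at most $\sum_{m\ge0}2^{-m}=2$ to each interval of length $1/(2C)$. Its convolution with $K_\alpha$, which equals $e^{\alpha\tau}H$, is therefore bounded by a constant. Thus $\rho(\tau)\le C'e^{-\alpha\tau}$ and $\chi\le C'/\alpha$.

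A fixed stimulus only adds the same $u_i$ to the argument of $f$ in both copies, so the same argument bounds $\chi_*$. ∎

**Proof of Proposition 4**

Let $N=n/2$ and $\phi(u)=u$. The first $N$ neurons have $\mu_i=1$. Let $Z_t$ count their spikes in $[t-1,t)$. The remaining neurons have

$$\mu_i(t)=2+\operatorname{clip}\big(w(Z_t-N)/N\big),$$

where clip truncates to $[-1,1]$. For every stimulus, $D$ vanishes at lags above 1. At smaller lags it is supported on an $N\times N$ block with entries at most $w/N$. Hence $\chi_*\le w$.

Let $\theta_t$ be constant on bins of width $\eta$ and independent across bins. Take it uniform on $\{0,1\}$ for the distribution $+$, and uniform on $\{-1,0\}$ for the distribution $-$. Now let $\eta\to0$ with $n$ fixed. The posterior of $\theta_t$ given $r_{<t}$ tends in probability to its prior, because only the current bin is informative about it. The count $Z_t$ tends in law to a Poisson variable with mean $a_\pm\min(t,1)$, where $a_\pm=N(1+e^{\pm\epsilon})/2$. By (4) and bounded convergence,

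$$I_\pm(\theta:r)\to\int_0^TN\big(3+C_\pm(t)\big)h_\pm\,dt.$$

Here $C_\pm(t)$ is the limiting mean of the clipped term, and $h_\pm=\operatorname{Ent}(e^{\epsilon\theta_t})$ under the prior. We have $h_+=e^\epsilon h_-$ and $h_-\ge(1-e^{-\epsilon})^2/8\ge\epsilon^2/32$. The two integrands therefore differ by at least $(2\epsilon+C_+-C_-)/64$. By monotonicity, $C_+\ge C_-$.

Suppose $t\ge1$ and $w>0$. If $Z$ is Poisson with mean $a\in[a_-,a_+]$, then $\mathrm E(Z-N)^2\le5n/4$. Also $N/w-1\ge3\sqrt n$. By Chebyshev's inequality,

$$\frac d{da}\,\mathrm E\operatorname{clip}\big(w(Z-N)/N\big)\ge\frac wN\,P\big(|Z-N|\le3\sqrt n\big)\ge\frac w{2N}.$$

Since $a_+-a_-\ge N\epsilon$, we get $C_+-C_-\ge w\epsilon/2$, which also holds trivially at $w=0$. The limiting difference in information is thus at least $(T-1)\epsilon(2+w/2)/64$. This strictly exceeds $T\epsilon(1+w)/256$, so a sufficiently small $\eta$ works. ∎

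**Proof of Proposition 5**

We use the Gaussian logarithmic Sobolev inequality, as in work on the Laplace approximation [10]. Integrals below include the sum over neurons. Put $\Sigma=(\mathrm{Id}+J)^{-1}$ and $\hat p=\mathcal N(\hat\theta,\Sigma)$. The posterior is $p\propto\hat p\,e^{\mathcal R}$, where

$$\mathcal R(\theta)=\int\phi(u)\,dr-\int\mu\big(e^{\phi(u)}-1\big)\,dt-\theta^\top\Delta+\tfrac12\theta^\top J\theta.$$

With $d\tilde r=dr-\lambda\,dt$, differentiation gives

$$\nabla\mathcal R=\int\big(\phi'(u)-g\big)k\,d\tilde r-\int\mu g\big(e^{\phi(u)}-1-gu\big)k\,dt,$$

$$\nabla^2\mathcal R=\int\phi''(u)\,kk^\top d\tilde r-\int\big(\lambda\phi'(u)^2-F\big)kk^\top dt.$$

Given the true $\theta$, the process $\tilde r$ is a martingale. The first term of $\nabla\mathcal R$ thus has mean square at most $\mathrm E\int\lambda u^2|k|^2dt\le c\kappa T\epsilon^2$. Call the second term $b$. Cauchy–Schwarz and (13) give $(x^\top b)^2\le(x^\top Jx)\int\mu u^4e^{2|u|}dt$ for every $x$. Therefore $b^\top\Sigma b\le\int\mu u^4e^{2|u|}dt$, and

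$$\mathcal F:=\mathrm E\,\nabla\mathcal R^\top\Sigma\nabla\mathcal R\le c\kappa T\epsilon^2.$$

For almost every $r$, the posterior has Gaussian tails and the derivatives of $\mathcal R$ grow at most exponentially. We may therefore integrate by parts. The identity $\mathrm E_p\nabla\log p=0$ gives $\mathrm E(\theta\mid r)-\hat\theta=\Sigma\,\mathrm E_p\nabla\mathcal R$. Its mean square is at most $\mathcal F$, which proves the first claim.

Integrating by parts against the vector field $\theta-\hat\theta+\Sigma\nabla\mathcal R$ gives

$$\mathrm E(\theta-\hat\theta)^\top\Sigma^{-1}(\theta-\hat\theta)=d+\mathcal F+\mathrm E\operatorname{tr}(\Sigma\nabla^2\mathcal R).$$

Splitting the log ratio of posterior to prior at $\hat p$, we obtain

$$I(\theta:r)-\tfrac12\mathrm E\log\det(\mathrm{Id}+J)=\mathrm E\,\mathrm{KL}(p\|\hat p)-\tfrac12\mathcal F-\tfrac12\mathrm E\operatorname{tr}(\Sigma\nabla^2\mathcal R).$$

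The logarithmic Sobolev inequality [7] states that $\mathrm{KL}(p\|\hat p)\le\frac12\mathrm E_p\nabla\mathcal R^\top\Sigma\nabla\mathcal R$. So the first two terms on the right total at most $\mathcal F/2$ in absolute value.

It remains to bound the trace. The $dt$ term of $\nabla^2\mathcal R$ contributes at most $c\kappa T\epsilon$, because $|\lambda\phi'(u)^2-F|\le3\Lambda|u|e^{|u|}$. The martingale term $\Xi$ has mean zero, and its Frobenius norm satisfies $\mathrm E\|\Xi\|_F^2\le c\kappa T\epsilon^2$. Since $\|\Sigma-\mathrm{Id}\|_F^2\le\operatorname{tr}J\le\kappa T$, Cauchy–Schwarz gives

$$|\mathrm E\operatorname{tr}(\Sigma\,\Xi)|=\big|\mathrm E\operatorname{tr}\big((\Sigma-\mathrm{Id})\,\Xi\big)\big|\le c\kappa T\epsilon.$$

This proves the second claim. ∎
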